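\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Ea}{\mathsf{E}_0}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension limits for sequential empirical copula processes under long-range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ observations of a $p$-variate copula-based time series, subordinated to $p$ independent Gaussian sequences whose spectral densities are uniformly comparable to $|\lambda|^{-2d}$, $0<d<1/2$. With unknown marginals, the minimax risk for the copula in supremum norm has exact order $\min(1,p\,n^{d-1/2})$, and the empirical copula attains it. With known marginals and $4\le p\le n$, the minimax risk is at least of order $(p/n)^{1/2}$, while the empirical distribution function has risk at most $(p/n)^{1/2}+p^{1/4}n^{d-1/2}$ up to logarithms, for every copula. Thus, for $n^{4d}\le p\le n$, long memory costs at most a logarithmic factor. For $d\le1/4$ it follows, up to logarithms and uniformly over copulas, that the reduction principle holds exactly up to dimension $n^{2d}$, and consistency with known marginals exactly up to dimension $n$. For $d>1/4$ we do not determine these two thresholds. We show that extending the second one to all $d$ would give a superlogarithmic lower bound for Arthur--Merlin communication.
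\end{abstract}

\section{Introduction}

Copulas separate the dependence between the components of a multivariate time series from their marginal laws. They are therefore a common tool for financial and hydrological data. Such data are often persistent in time, and they often have many components. We ask how many components the theory of empirical copulas can accommodate under long memory.

Let $\mathbf X_1,\dots,\mathbf X_n$ be observations of a stationary sequence in $\R^p$ with continuous marginals $F_1,\dots,F_p$. By Sklar's theorem, their distribution function is
\[
F(\mathbf x)=C(F_1(x_1),\dots,F_p(x_p))
\]
for a unique copula $C$. If the marginals are known, one estimates $C$ by the empirical distribution function $D_n$ of the vectors $(F_j(X_{t,j}))_{j\le p}$. If they are unknown, one uses ranks and obtains the empirical copula $C_n$.

For independent observations and fixed $p$, weak convergence of $\sqrt n(C_n-C)$ is classical; see \citet{FRW} and \citet{Segers}. \citet{BV} treat serially dependent observations by the functional delta method.

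Under long-range dependence, the basic tool is the uniform reduction principle of \citet{DT}, which replaces the empirical process by its leading Hermite term. For multivariate empirical processes see \citet{Arcones}, \citet{Marinucci} and \citet{Buch1,Buch2}. \citet{Beran} constructs long-memory series with a prescribed copula by applying conditional quantile transforms to independent Gaussian sequences. In this model, \citet{Simayi} states limit theorems for the sequential versions of both $D_n$ and $C_n$. For memory parameter $d$, the rate is $n^{d-1/2}$ in both cases. All these results keep the dimension fixed.

In growing dimension, \citet{BP} study the margins of bounded size of the empirical copula of independent data, and \citet{ZKW} study covariance matrices of long-memory series. The closest work in spirit is \citet{DM}. They show, under $\beta$-mixing with nonsummable coefficients, that classes with rapidly growing bracketing entropy can retain their i.i.d.\ rates. We work with Gaussian subordination instead of mixing, and with orthants, which form a Vapnik--Chervonenkis (VC) class.

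Since $n^{1-2d}$ acts as an effective sample size, one expects an error of order $p^{1/2}n^{d-1/2}$, and consistency for $p=o(n^{1-2d})$. This is what VC theory gives for $D_n$, and for half-spaces this range of dimensions cannot be enlarged (Lemma \ref{lem:vc} and Remark \ref{rem:half}). We show that the prediction is wrong for both copula estimators, in opposite directions. We assume throughout that the Gaussian sequences have spectral densities comparable to $|\lambda|^{-2d}$, and we consider the worst case over copulas.
\begin{itemize}
\item With unknown marginals, the minimax risk has order $\min(1,p\,n^{d-1/2})$ (Theorem \ref{thm:ranks}). No estimator is uniformly consistent unless $p=o(n^{1/2-d})$, even under the smoothness condition of \citet{Segers}.
\item With known marginals and $4\le p\le n$, the minimax risk is at least of order $(p/n)^{1/2}$ (Theorem \ref{thm:lower}). Up to logarithms, $D_n$ attains this i.i.d.\ rate as soon as $p\ge n^{4d}$ (Theorem \ref{thm:upper}). For $d\le1/4$ it remains consistent in dimension almost $n$.
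\item For $d\le1/4$, the reduction principle holds up to dimension $n^{2d}$ and no further, again up to logarithms (Corollary \ref{cor}).
\end{itemize}
For example, if $d=1/5$, the effective sample size is $n^{0.6}$. The largest admissible dimension is about $n^{0.3}$ with unknown marginals, and about $n$ with known marginals.

The lower bounds come from explicit examples. The main work is to show that the second one is attained, and for this we borrow two ideas from communication complexity. First, deciding whether a point lies in an orthant is a set disjointness problem, which under a product distribution needs only about $p^{1/2}$ bits \citep{BFS}; see also \citet{HMST}. Second, $s$ bits reveal a Gaussian correlation only to accuracy $s^{-1/2}$ \citep{CR,HLPS}. Together these ideas suggest the factor $p^{1/4}$. We prove directly the forms of them that we need, including a second-order form which couples different time scales.

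The paper is arranged as follows. Section 2 describes the model and the processes. Section 3 bounds Gaussian averages indexed by orthants. Section 4 contains the upper and lower bounds, and an obstacle to extending them to very strong memory. Section 5 lists the remaining questions.

\section{Empirical copula processes in growing dimension}

\subsection{Copula-based sequences with long memory}

We use a form of long-range dependence that is uniform in the coordinate.

\begin{condition}\label{cond}
The sequences $(\eta_{t,j})_{t\in\mathbb Z}$, $j=1,\dots,p$, are independent, stationary and Gaussian, with mean zero and variance one. Their covariances are $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\lambda}f_j(\lambda)\,d\lambda$, where
\[
\kappa^{-1}|\lambda|^{-2d}\le f_j(\lambda)\le\kappa|\lambda|^{-2d},\qquad 0<|\lambda|\le\pi,
\]
for some $d\in(0,1/2)$ and $\kappa\ge1$ that do not depend on $j$ or $p$.
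\end{condition}

Fractional Gaussian noise and FARIMA$(0,d,0)$ sequences are examples. Condition \ref{cond}, $p\ge2$ and $n\ge3$ are assumed throughout. The letters $c,K$ denote positive constants that depend only on $d$ and $\kappa$. We write $\Phi,\phi$ for the standard normal distribution function and density, $|\cdot|$ for the Euclidean norm, and $\eta_t=(\eta_{t,1},\dots,\eta_{t,p})$.

Given a copula $C$ and continuous marginals $F_j$, the model of \citet{Beran} and \citet{Simayi} is
\begin{equation}\label{model}
U_{t,1}=\Phi(\eta_{t,1}),\quad
U_{t,j}=C^{-1}_{j|1,\dots,j-1}\big(\Phi(\eta_{t,j})\mid U_{t,1},\dots,U_{t,j-1}\big),\quad
X_{t,j}=F_j^{-1}(U_{t,j}),
\end{equation}
where $C^{-1}_{j|1,\dots,j-1}$ is the conditional quantile function. Thus $\mathbf U_t=G(\eta_t)$ for a measurable map $G$, and $\mathbf U_t$ has distribution function $C$.

Our examples have the form $X_{t,j}=g_j(\eta_{t,1},\dots,\eta_{t,j})$, with $g_j$ measurable, and continuous and strictly increasing in its last argument. Every such series is of the form \eqref{model}. Indeed, $X_{t,1},\dots,X_{t,j-1}$ determine $\eta_{t,1},\dots,\eta_{t,j-1}$, and the conditional law of $X_{t,j}$ given these variables is atomless, with quantile function $g_j(\eta_{t,1},\dots,\eta_{t,j-1},\Phi^{-1}(\cdot))$.

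A centered Gaussian vector $\alpha=(\alpha_1,\dots,\alpha_n)\in(\R^p)^n$ is said to be of \emph{type} $(a,M)$, where $M\ge1$, if
\[
\mathrm{Cov}(\alpha_t)\preceq a^2I_p\quad\text{for all }t,\qquad
\mathrm{Cov}(\alpha)\preceq\frac{na^2}{M}I_{np}.
\]
The typical example is constant on each of $M$ independent blocks of equal length. Let $\Gamma_j$ be the covariance matrix of $(\eta_{t,j})_{t\le n}$, and put $\tau=(2\pi\kappa)^{-1/2}$.

\begin{lemma}\label{lem:spec}
(a) The sample has a representation
\[
\eta_t=\xi_t+\sqrt2\,\tau\zeta_t,\qquad
\xi=\sum_{i=0}^{\lceil\log_2n\rceil}\xi^{(i)},
\]
where $\zeta,\xi^{(0)},\xi^{(1)},\dots$ are independent, the $\zeta_t$ are i.i.d.\ standard normal, and $\xi^{(i)}$ is of type $(a_i,2^i)$ with $a_i=K(2^i/n)^{1/2-d}$.

(b) We have $2\tau^2I_n\preceq\Gamma_j\preceq Kn^{2d}I_n$ and $\mathbf 1'\Gamma_j^{-1}\mathbf 1\le Kn^{1-2d}$.
\end{lemma}

\begin{proof}
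We have $f_j\ge2\tau^2$. Split $f_j-2\tau^2$ over the band $|\lambda|\le\pi/n$ and the bands $2^{i-1}\pi/n<|\lambda|\le\min(\pi,2^i\pi/n)$, $i\ge1$. The $i$th piece has integral at most $K(2^i/n)^{1-2d}$. For $i\ge1$, the norm of its covariance matrix is at most the supremum of the piece, which is at most $K(2^i/n)^{-2d}$. For $i=0$, the norm is at most the trace. This proves (a). The first part of (b) follows because $\sum_ina_i^22^{-i}\le Kn^{2d}$.

The second part is the known order of the information about the mean \citep{Adenstedt}; we include a proof. Put $w=\Gamma_j^{-1}\mathbf 1$ and $s=\mathbf 1'w=w'\Gamma_jw$. For $t\in\mathbb Z$ let $h_t=(1-\mathrm{dist}(t,[1,n])/n)_+$. Then $s=\sum_{t=1}^nw_th_t$, so Parseval's identity and the Cauchy--Schwarz inequality give
\[
s^2\le s\,\frac{\kappa}{2\pi}\int_{-\pi}^{\pi}\Big|\sum_th_te^{it\lambda}\Big|^2|\lambda|^{2d}\,d\lambda .
\]
Now use $|\lambda|^{2d}\le Kn^{-2d}(1+n^2|e^{i\lambda}-1|^2)$, together with $\sum h_t^2\le3n$ and $\sum(h_{t+1}-h_t)^2=2/n$.
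\end{proof}

\subsection{The sequential processes and their first Hermite term}

For $1\le k\le n$ and $\bu\in[0,1]^p$, let
\[
D_k(\bu)=\frac1k\sum_{t\le k}\I\{\mathbf U_t\le\bu\},\qquad
C_k(\bu)=D_k\big(D_{k,1}^{-1}(u_1),\dots,D_{k,p}^{-1}(u_p)\big),
\]
where $D_{k,j}$ is the $j$th marginal of $D_k$ and $D_{k,j}^{-1}(0)=0$. The empirical copula $C_k$ depends only on the ranks of the observations. The Hermite coefficients of order one form the vector $J(\bu)=\E[\eta_1\I\{\mathbf U_1\le\bu\}]$, and $|J(\bu)|\le1$ by Bessel's inequality. With $q_n=n^{1/2+d}$, define
\begin{align}
\mathbb B_k(\bu)&=\frac{k}{q_n}\{D_k(\bu)-C(\bu)\},\qquad
\mathbb L_k(\bu)=\frac1{q_n}\sum_{t\le k}\ip{J(\bu)}{\eta_t},\label{procB}\\
\mathbb C_k(\bu)&=\frac{k}{q_n}\{C_k(\bu)-C(\bu)\}.\label{procC}
\end{align}
We write $\|\cdot\|_\infty$ for the supremum over $\bu$, and $\|\cdot\|$ for the supremum over both $k$ and $\bu$. The reduction principle says that $\|\mathbb B-\mathbb L\|$ tends to zero; we measure it in mean.

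The minimax risks with known and unknown marginals are
\[
\mathcal R_{\rm kn}(n,p)=\inf_{\widehat C(\mathbf U_1,\dots,\mathbf U_n)}\sup_C\E\|\widehat C-C\|_\infty,\qquad
\mathcal R_{\rm un}(n,p)=\inf_{\widehat C(\mathbf X_1,\dots,\mathbf X_n)}\sup_{C,F_1,\dots,F_p}\E\|\widehat C-C\|_\infty .
\]
Here the data follow \eqref{model}. The spectral densities are fixed, and the estimator may use them.

We use two standard facts about Gaussian vectors; see \citet{Pisier}. First, if $\Psi_1,\dots,\Psi_r$ are $\sigma$-Lipschitz functions of a standard normal vector, Gaussian concentration gives
\begin{equation}\label{conc}
\E\max_i\Psi_i\le\max_i\E\Psi_i+\sigma\sqrt{2\log r}.
\end{equation}
Second, let $\xi,\xi'$ be independent copies of a centered Gaussian vector, and let $(\Psi_u)$ be finitely many smooth functions with bounded gradients. The Maurey--Pisier inequality states that
\begin{equation}\label{pisier}
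\E\max_u|\Psi_u(\xi)-\E\Psi_u(\xi)|\le\frac\pi2\,\E\max_u|\ip{\nabla\Psi_u(\xi)}{\xi'}|.
\end{equation}

\section{Gaussian averages indexed by orthants}

In this section $p\le n$. Put $\Lambda=\log n$, $L=n^3$ and $\V=\{0,\dots,L\}^{p+1}$, so that $\log|\V|\le Kp\Lambda$.

On an auxiliary probability space, let $T,Y,Z$ be independent, with $T$ uniform on $\{1,\dots,n\}$ and $Y,Z$ standard normal in $\R^p$. We write $\Ea$ for expectation on this space and $\|\cdot\|_2$ for its $L^2$ norm. Let $W$ be an arbitrary measurable function of $(T,Y,Z)$ with values in $\V$. For $u,v\in\V$ put
\[
\chi_u=\I\{W\le u\},\qquad e_v=\#\{j:W_j>v_j\}.
\]
If $v\le u$, then $\chi_u$ is a function of the coordinatewise maximum $W\vee v$. This maximum has a short description when $e_v$ is small. The first lemma finds such a point $v$ for every $u$, using few points in total. It is our form of the protocol of \citet{BFS}, proved by the usual leave-one-out argument \citep[cf.][]{GW}.

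\begin{lemma}\label{lem:anchor}
For every integer $s\ge1$ there is a map $v:\V\to\V$, taking at most $\exp(s+K\Lambda)$ values, such that for all $u\in\V$
\[
v(u)\le u,\qquad \Ea[\chi_ue_{v(u)}]\le2(p+1)/s .
\]
\end{lemma}

\begin{proof}
Draw a sample of $s$ independent copies of $W$. For given $u$, let $v$ be the coordinatewise maximum of $0$ and of those sample points that are $\le u$. If $W\le u$ and $W_j>v_j$, then $W$ is the unique maximizer of $x\mapsto x_j\I\{x\le u\}$ among $s+1$ exchangeable points. This event has probability at most $1/(s+1)$. Sum over $j$ and apply Markov's inequality: with probability at least $1/2$, the sample gives $\Ea[\chi_ue_v]\le2(p+1)/s$.

Now draw $R=\lfloor\log_2|\V|\rfloor+1$ independent samples. Since $|\V|2^{-R}<1$, there is an outcome in which every $u$ is served by some sample. Each sample produces at most $2^s$ points $v$, and $\log R\le K\Lambda$.
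\end{proof}

The next lemma rests on the level-one inequality: conditioning on an event of probability $P$ moves a Gaussian mean by $O(\sqrt{\log(e/P)})$ \citep[cf.][]{Talagrand}.

\begin{lemma}\label{lem:field}
Let $(N,\mathcal G)$ be either $(Z,\sigma(T,Y))$ or $(Y,\sigma(T))$. Let $v$ be a value of the map in Lemma \ref{lem:anchor}, and let $\mathcal H$ be the $\sigma$-field generated by $\mathcal G$ and $W\vee v$. For a real random variable $w$ with $\|w\|_2<\infty$, put
\[
h=\frac{\Ea[wN\mid\mathcal H]}{\Ea[w^2\mid\mathcal H]^{1/2}}\qquad(0/0=0).
\]
Then
\begin{align}
\Ea\ip{h}{x_T}^2&\le|x|^2/n&&\text{for all }x\in(\R^p)^n,\label{bessel}\\
\Ea[\chi_u|h|^2]&\le K(1+p/s)\Lambda&&\text{whenever }v(u)=v.\label{energy}
\end{align}
\end{lemma}

\begin{proof}
By the conditional Cauchy--Schwarz inequality, $\ip h\theta^2\le\Ea[\ip N\theta^2\mid\mathcal H]$ for every $\theta\in\R^p$. Since $T$ is $\mathcal H$-measurable, this gives \eqref{bessel}.

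Let $P$ be the conditional probability, given $\mathcal G$, of the realized value of $W\vee v$. The vector $N$ is independent of $\mathcal G$. Hence, for unit vectors $\theta$, Jensen's inequality gives
\[
\exp\big(\tfrac14\Ea[\ip N\theta^2\mid\mathcal H]\big)
\le\Ea\big[e^{\ip N\theta^2/4}\mid\mathcal H\big]\le\sqrt2/P .
\]
Therefore $|h|^2\le4\log(\sqrt2/P)$.

Put $\epsilon=1/((p+1)L)$. Summing over the possible values $x$ of $W\vee v$, we obtain
\[
\Ea[\epsilon^{e_v}/P]\le\sum_{x\in\V,\,x\ge v}\epsilon^{\#\{j:\,x_j>v_j\}}\le(1+L\epsilon)^{p+1}\le3 .
\]
Since $\log y\le y$, we have $\log(1/P)\le e_v\log(1/\epsilon)+\epsilon^{e_v}/P$. Multiply by $\chi_u$, take expectations and apply Lemma \ref{lem:anchor}. This gives \eqref{energy}.
\end{proof}

From now on, $\alpha$ and $\beta$ are independent of the auxiliary space, and $\E$ denotes expectation over them.

\begin{lemma}\label{lem:gauss}
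Let $\alpha$ be of type $(a,M)$ and put $s=\lceil\sqrt{pM}\rceil$. Let $(h_u)_{u\in\V}$ be $\R^p$-valued random variables on the auxiliary space, of which at most $\exp(K(s+\Lambda))$ are distinct. Suppose that each $h_u$ satisfies \eqref{bessel} and $\Ea[\chi_u|h_u|^2]\le K(1+p/s)\Lambda$. Then
\[
\E\max_u\|\chi_u\ip{h_u}{\alpha_T}\|_2\le Ka\Lambda\max\{1,(p/M)^{1/4}\}.
\]
\end{lemma}

\begin{proof}
For each member $h$ of the family, put $\Psi_h(x)=\max_{u:\,h_u=h}\|\chi_u\ip h{x_T}\|_2$. Then
\[
\Psi_h(\alpha)^2\le4\Lambda a^2\max_{u:\,h_u=h}\Ea[\chi_u|h|^2]
+\Ea\big(\ip h{\alpha_T}^2-4\Lambda a^2|h|^2\big)_+ .
\]
For fixed $(T,Y,Z)$, the variable $\ip h{\alpha_T}$ is centered normal with variance at most $a^2|h|^2$. Moreover $y_+\le4e^{y/4}$, and $\Ea|h|^2\le p$ by \eqref{bessel}. So the last term has expectation at most $4\sqrt2\,a^2p/n\le6a^2$. It follows that $\E\Psi_h(\alpha)\le Ka\Lambda(1+p/s)^{1/2}$.

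By \eqref{bessel}, the seminorm $\Psi_h$ is bounded by $n^{-1/2}|\cdot|$. Hence $\Psi_h(\alpha)$ is an $aM^{-1/2}$-Lipschitz function of a standard normal vector. By \eqref{conc}, taking the maximum over $h$ adds at most $Ka((s+\Lambda)/M)^{1/2}$. The choice of $s$ gives the result.
\end{proof}

\begin{proposition}\label{prop}
(a) If $\beta$ is of type $(b,1)$, then
\[
\E\max_u\big|\Ea[\chi_u\ip Z{\beta_T}]\big|\le Kb\,p^{1/4}\Lambda .
\]
(b) If $\alpha$ and $\beta$ are independent, of types $(a,M_1)$ and $(b,M_2)$, then
\[
\E\max_u\big|\Ea[\chi_u\ip Y{\alpha_T}\ip Z{\beta_T}]\big|
\le Kab\,(p/M_1)^{1/4}(p/M_2)^{1/4}\Lambda^2 .
\]
\end{proposition}

\begin{proof}
Let $\beta$ be of type $(b,M_2)$, and let $v$ be the map of Lemma \ref{lem:anchor} for $s_2=\lceil\sqrt{pM_2}\rceil$. Put
\[
h_u=\Ea[Z\mid T,Y,W\vee v(u)],\qquad
w_u=\ip{h_u}{\beta_T},\qquad
\varrho=\max_u\|\chi_uw_u\|_2 .
\]
Lemma \ref{lem:field} with $w=1$ and Lemma \ref{lem:gauss} give
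\begin{equation}\label{rho}
\E\varrho\le Kb\Lambda\max\{1,(p/M_2)^{1/4}\}.
\end{equation}
Since $\chi_u$ is a function of $W\vee v(u)$, we have $\Ea[\chi_u\ip Z{\beta_T}]=\Ea[\chi_uw_u]$. This proves (a).

For (b) we may assume $M_2\le M_1$, by exchanging the roles of $Y$ and $Z$. Denote the expression inside the absolute value by $Q_u$. The same conditioning gives
\[
Q_u=\Ea[\chi_uw_u\ip Y{\alpha_T}].
\]
We now fix $\beta$ and distinguish two cases.

\emph{Case $M_1\ge p$.} The variable $Q_u$ is linear in $\alpha$, and $|Q_u|\le\varrho n^{-1/2}|\alpha|$. It is therefore centered normal with standard deviation at most $\varrho aM_1^{-1/2}$. Hence
\[
\E[\max_u|Q_u|\mid\beta]\le K\varrho a\,(p\Lambda/M_1)^{1/2}.
\]
Combine this with \eqref{rho} and $(p/M_1)^{1/4}\le\min\{1,(p/M_2)^{1/4}\}$ to obtain (b).

\emph{Case $M_1<p$.} Let $v'$ be the map of Lemma \ref{lem:anchor} for $s_1=\lceil\sqrt{pM_1}\rceil$. Put
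\[
\mathcal H_u=\sigma(T,W\vee v'(u)),\qquad
h'_u=\frac{\Ea[w_uY\mid\mathcal H_u]}{\Ea[w_u^2\mid\mathcal H_u]^{1/2}} .
\]
Since $\chi_u$ is $\mathcal H_u$-measurable,
\[
|Q_u|=\Big|\Ea\big[\chi_u\,\Ea[w_u^2\mid\mathcal H_u]^{1/2}\ip{h'_u}{\alpha_T}\big]\Big|
\le\varrho\,\|\chi_u\ip{h'_u}{\alpha_T}\|_2 .
\]
The variable $h'_u$ depends on $u$ only through the pair $(v(u),v'(u))$. As $s_2\le s_1$, there are at most $\exp(2s_1+K\Lambda)$ such pairs. Lemmas \ref{lem:field} and \ref{lem:gauss} give
\[
\E[\max_u|Q_u|\mid\beta]\le K\varrho a\Lambda(p/M_1)^{1/4}.
\]
Since $M_2<p$ as well, (b) follows from \eqref{rho}.
\end{proof}

\section{Dimension limits for the sequential processes}

\subsection{Bounds for the processes in (\ref{procB})}

We first explain how the averages of Section 3 arise. Let $\psi_{t,u}:\R^p\to\{0,1\}$, $t\le n$, be measurable, with $u$ in a finite set. For $x\in(\R^p)^n$ put
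\[
\Theta_u(x)=\Ea\,\psi_{T,u}(x_T+\tau Y+\tau Z).
\]
In the representation of Lemma \ref{lem:spec}, the variables $\psi_{t,u}(\eta_t)$, $t\le n$, are independent given $\xi$, and their average has conditional mean $\Theta_u(\xi)$. The function $\Theta_u$ is smooth with bounded derivatives. Differentiating the density of $Z$, and then that of $Y$, gives
\begin{align}
\ip{\nabla\Theta_u(x)}{\beta}&=\tau^{-1}\Ea[\psi_{T,u}(x_T+\tau Y+\tau Z)\ip Z{\beta_T}],\label{d1}\\
\nabla^2\Theta_u(x)[\alpha,\beta]&=\tau^{-2}\Ea[\psi_{T,u}(x_T+\tau Y+\tau Z)\ip Y{\alpha_T}\ip Z{\beta_T}].\label{d2}
\end{align}
Put $\ell_n=(\log n)^2$ if $d\ne1/4$, and $\ell_n=(\log n)^4$ if $d=1/4$.

\begin{theorem}\label{thm:upper}
Assume Condition \ref{cond} and $2\le p\le n$. Let $\mathbf U_t=G(\eta_t)$, where $G$ is any measurable map for which the distribution function $C$ of $\mathbf U_t$ is a copula. Then
\begin{align}
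\E\|\mathbb L\|&\le Kp^{1/4}\log n,\label{upL}\\
\E\|\mathbb B-\mathbb L\|&\le Kp^{1/2}\big(n^{-d}+n^{d-1/2}\big)\ell_n,\label{upR}\\
\E\|D_n-C\|_\infty&\le K\big((p/n)^{1/2}\ell_n+p^{1/4}n^{d-1/2}\log n\big).\label{upD}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: discretization.} Round $\bu$ down and up to points $\bu^-,\bu^+$ of the grid of mesh $1/L$. Then $C(\bu^+)-C(\bu^-)\le p/L\le n^{-2}$, so Bessel's inequality gives $|J(\bu)-J(\bu^\pm)|\le1/n$. Also $\E[n^{-1}\sum_t|\eta_t|]\le p^{1/2}$. By monotonicity of $D_k$, restricting $\bu$ to the grid changes the left sides of \eqref{upL} and \eqref{upR} by at most
\[
(n/q_n)(n^{-2}+p^{1/2}/n)\le2n^{-d}.
\]
It therefore suffices to treat the grid. We regard time as an additional coordinate, and put
\[
g_t(y)=(t,\lceil LG_1(y)\rceil,\dots,\lceil LG_p(y)\rceil),\qquad
\psi_{t,u}(y)=\I\{g_t(y)\le u\},\quad u\in\V .
\]
Let $J_{t,u}=\E[\psi_{t,u}(\eta_t)\eta_t]$. For $u=(k,L\bu)$ we have $\psi_{t,u}(\eta_t)=\I\{t\le k,\mathbf U_t\le\bu\}$ and $J_{t,u}=\I\{t\le k\}J(\bu)$.

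\emph{Step 2: the linear term.} By Lemma \ref{lem:spec}(b), the vector $S_k=q_n^{-1}\sum_{t\le k}\eta_t$ has covariance at most $KI_p$. Thus $\beta=(S_k,\dots,S_k)$ is of type $(K,1)$. Proposition \ref{prop}(a), with $W=g_1(Z)$, gives
\[
\E\max_{\bu}|\ip{J(\bu)}{S_k}|\le Kp^{1/4}\Lambda
\]
for each $k$. Since $|J(\bu)|\le1$, inequality \eqref{conc} shows that the maximum over $k$ adds at most $K\Lambda^{1/2}$. This proves \eqref{upL}.

\emph{Step 3: removing the white noise.} For $u=(k,L\bu)$, write
\begin{align*}
\frac{q_n}{n}(\mathbb B_k-\mathbb L_k)(\bu)
={}&\Big\{\frac1n\sum_t\psi_{t,u}(\eta_t)-\Theta_u(\xi)\Big\}
-\frac{\sqrt2\,\tau}{n}\sum_t\ip{J_{t,u}}{\zeta_t}+R_u,\\
R_u={}&\Theta_u(\xi)-\E\Theta_u(\xi)-\frac1n\sum_t\ip{J_{t,u}}{\xi_t}.
\end{align*}
Given $\xi$, the first term is an average of independent, centered, bounded variables. The second is centered normal with variance at most $1/n$. By Hoeffding's inequality and $\log|\V|\le Kp\Lambda$, the expected maximum over $u$ of the absolute value of each is at most $K(p\Lambda/n)^{1/2}$.

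\emph{Step 4: the nonlinear term.} Differentiating $\E\psi_{t,u}(\eta_t+y)$ at $y=0$ shows that $\E\nabla\Theta_u(\xi)=n^{-1}(J_{t,u})_{t\le n}$. Let $\xi',\xi''$ be independent copies of $\xi$. Apply \eqref{pisier} to $x\mapsto\Theta_u(x)-\ip{\E\nabla\Theta_u(\xi)}{x}$, and then apply it again conditionally on $\xi'$. This yields
\[
\E\max_u|R_u|
\le\frac\pi2\E\max_u|\ip{\nabla\Theta_u(\xi)-\E\nabla\Theta_u(\xi)}{\xi'}|
\le\frac{\pi^2}4\E\max_u|\nabla^2\Theta_u(\xi)[\xi'',\xi']| .
\]
Condition on $\xi=x$, and split $\xi'$ and $\xi''$ as in Lemma \ref{lem:spec}(a). By \eqref{d2}, Proposition \ref{prop}(b) applies to each pair of pieces, with $W=g_T(x_T+\tau Y+\tau Z)$. The resulting bound does not depend on $x$. Hence
\[
\E\max_u|R_u|\le Kp^{1/2}\Lambda^2\Big(n^{d-1/2}\sum_{i=0}^{\lceil\log_2n\rceil}2^{i(1/4-d)}\Big)^2
\le Kp^{1/2}(n^{-1/2}+n^{2d-1})\ell_n .
\]
Multiplying the bounds of Steps 3 and 4 by $n/q_n=n^{1/2-d}$ gives \eqref{upR}.

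\emph{Step 5: the risk.} We have $\|D_n-C\|_\infty\le n^{d-1/2}\|\mathbb B\|$. For $d\le1/4$, \eqref{upD} follows at once. For $d>1/4$ there is an additional term $p^{1/2}n^{2d-1}\ell_n=y^2$, where $y=p^{1/4}n^{d-1/2}\log n$. If $y\le1$, this term is at most $y$. If $y>1$, then \eqref{upD} is trivial.
\end{proof}

We now show that the term $(p/n)^{1/2}$ cannot be removed by any estimator.

\begin{theorem}\label{thm:lower}
Under Condition \ref{cond} and \eqref{model}, for all $p\ge4$,
\[
\mathcal R_{\rm kn}(n,p)\ge c\min\{1,(p/n)^{1/2}\},\qquad
\sup_C\E\|\mathbb B-\mathbb L\|\ge c\,n^{-d}\min(p,n)^{1/2}-K .
\]
\end{theorem}

\begin{proof}
Put $m=\lfloor(p-2)/2\rfloor$ and $\delta=\min\{1,\tau(m/(2n))^{1/2}\}$. Partition $\R$ into intervals $A_i^+,A_i^-$, $i\le m$, each of standard normal measure $1/(2m)$. For $\theta\in\{-1,1\}^m$, let $s_\theta$ be the function equal to $\pm\theta_i$ on $A_i^\pm$. Define
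\[
X_{t,1}=\eta_{t,1},\qquad X_{t,2}=\eta_{t,2}-\delta s_\theta(\eta_{t,1}).
\]
To each of the $2m$ intervals $A$ assign a further coordinate $j$, and put $X_{t,j}=\I\{\eta_{t,1}\in A\}+\Phi(\eta_{t,j})$. If one coordinate is left, put $X_{t,p}=\eta_{t,p}$. This series is of the form \eqref{model}; call its copula $C_\theta$. Its marginals do not depend on $\theta$, so $\mathbf U_t$ is a fixed function of $\mathbf X_t$.

Consider the orthant that requires $X_{t,2}\le0$, and $X_{t,j}\le1$ for the coordinates assigned to $A_1^{-\theta_1},\dots,A_m^{-\theta_m}$. Let $\bu^\theta$ be the corresponding point of $[0,1]^p$. Then
\[
C_{\theta'}(\bu^\theta)=\frac1{2m}\sum_{i\le m}\Phi(\delta\theta_i\theta_i').
\]
Write $\|\cdot\|_*$ for the maximum absolute value over the points $\bu^\theta$, and $H$ for the Hamming distance. It follows that
\begin{equation}\label{sep}
\|C_\theta-C_{\theta'}\|_*\ge\phi(1)\,\delta\,H(\theta,\theta')/m .
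\end{equation}

Suppose $\theta$ and $\theta'$ differ only at $i$. Given the first component series, the other component series are independent, and only the second depends on $\theta$. It is Gaussian with covariance $\Gamma_2\succeq2\tau^2I_n$. Its means under $\theta$ and $\theta'$ differ by $\pm2\delta$ at the times when $\eta_{t,1}\in A_i^+\cup A_i^-$, and agree at all other times. The expected number of such times is $n/m$. The Kullback--Leibler divergence between the two laws of the sample is therefore at most $\delta^2n/(\tau^2m)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Assouad's lemma \citep[Theorem 2.12]{Tsybakov} now gives $\max_\theta\E H(\widehat\theta,\theta)\ge m/4$ for every estimator $\widehat\theta$. Given $\widehat C$, let $\widehat\theta$ minimize $\|\widehat C-C_\theta\|_*$. By \eqref{sep} and the triangle inequality,
\[
\max_\theta\E\|\widehat C-C_\theta\|_*\ge\phi(1)\delta/8 .
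\]
This proves the first claim.

For the second, take $\widehat C=D_n$. Up to null sets, the events $\{\mathbf U_t\le\bu^\theta\}$ depend only on $\eta_{t,1}$ and $\eta_{t,2}$. So only the first two entries of $J(\bu^\theta)$ can be nonzero, and $\E\|\mathbb L_n\|_*\le K$ by Lemma \ref{lem:spec}(b).
\end{proof}

Comparing the two theorems gives the following thresholds.

\begin{corollary}\label{cor}
Assume Condition \ref{cond} with $d\le1/4$, and \eqref{model}. Let $p=p_n\ge4$.
\begin{enumerate}
\item[(a)] If $n^{4d}\le p\le n$, then
\[
c\,(p/n)^{1/2}\le\mathcal R_{\rm kn}(n,p)\le\sup_C\E\|D_n-C\|_\infty\le K\ell_n(p/n)^{1/2}.
\]
\item[(b)] If $p\ell_n^2=o(n)$, then $\sup_C\E\|D_n-C\|_\infty\to0$. Conversely, $\mathcal R_{\rm kn}(n,p)\to0$ requires $p=o(n)$.
\item[(c)] If $p\ell_n^2=o(n^{2d})$, then $\sup_C\E\|\mathbb B-\mathbb L\|\to0$. If $p/n^{2d}\to\infty$, this supremum tends to infinity.
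\end{enumerate}
\end{corollary}

\subsection{Bounds for the process in (\ref{procC})}

For unknown marginals we need only the bound that follows from the VC dimension.

\begin{lemma}\label{lem:vc}
Fix $r\ge1$ coordinates, and let $\mathbb B'$ be the restriction of $\mathbb B$ to the points whose other coordinates equal one. Then $\E\|\mathbb B'\|\le Kr^{1/2}$, whatever the value of $p$.
\end{lemma}

\begin{proof}
By right continuity it suffices to bound the maximum over an arbitrary finite set of pairs $u=(k,\bu)$. Put $\psi_{t,u}(y)=\I\{t\le k,G(y)\le\bu\}$. As functions of $(t,y)$, these indicators form a class of VC dimension at most $r+1$. Hence its Dudley entropy integral in $L^2(\mu)$ is at most $Kr^{1/2}$, for every probability measure $\mu$ \citep[Theorem 2.6.4]{VW}.

Conditionally on $\xi$, symmetrization and Dudley's bound \citep[Corollary 2.2.8]{VW} give
\[
\E\max_u\Big|\frac1n\sum_t\psi_{t,u}(\eta_t)-\Theta_u(\xi)\Big|\le K(r/n)^{1/2}.
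\]
Next fix $x$, and let $\mu$ be the law of $(T,x_T+\tau Y+\tau Z)$. Consider the Gaussian process $u\mapsto\ip{\nabla\Theta_u(x)}{\xi'}$. By \eqref{d1} and $\mathrm{Cov}(\xi')\preceq Kn^{2d}I_{np}$, its values and increments have standard deviation at most $Kn^{d-1/2}$ times the corresponding $L^2(\mu)$ norms. Dudley's bound and \eqref{pisier} give $\E\max_u|\Theta_u(\xi)-\E\Theta_u(\xi)|\le Kr^{1/2}n^{d-1/2}$. Multiplying by $n/q_n$ completes the proof.
\end{proof}

The following condition of \citet{Segers} is the smoothness assumption on the copula in \citet[Theorem 4.5]{Simayi}.

\begin{condition}\label{cond:seg}
For each $j$, the partial derivative $\dot C_j$ exists and is continuous on $\{\bu\in[0,1]^p:0<u_j<1\}$.
\end{condition}

\begin{theorem}\label{thm:ranks}
Assume Condition \ref{cond} and \eqref{model}. For all $p\ge2$ and every copula, $\E\|\mathbb C\|\le Kp$. Moreover,
\[
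c\min(1,p\,n^{d-1/2})\le\mathcal R_{\rm un}(n,p)\le\sup_C\E\|C_n-C\|_\infty\le K\min(1,p\,n^{d-1/2}).
\]
The lower bound remains true if only copulas satisfying Condition \ref{cond:seg} are allowed.
\end{theorem}

\begin{proof}
A copula is $1$-Lipschitz for the $\ell^1$ norm, and $\sup_u|D_{k,j}^{-1}(u)-u|=\sup_u|D_{k,j}(u)-u|$. Hence
\[
\|C_k-C\|_\infty\le\|D_k-C\|_\infty+\sum_{j\le p}\sup_u|D_{k,j}(u)-u| .
\]
Lemma \ref{lem:vc}, with $r=p$ and $r=1$, gives the upper bounds.

For the lower bound, we construct a copula that amplifies a shift of the first Gaussian sequence by a factor of order $p$. Put
\[
\delta=\min\{(\mathbf 1'\Gamma_1^{-1}\mathbf 1)^{-1/2},\,1/p\},\qquad
\epsilon=\Phi(\delta)-\tfrac12 .
\]
Then $\phi(1)\delta\le\epsilon\le1/(2p)$. For $\mu\in\{0,\delta\}$ let $S_t=\eta_{t,1}-\mu$. Partition $(-\infty,0]$ into intervals $I_1,\dots,I_p$ that are equally likely for $S_t$ when $\mu=\delta$, with $I_1$ the rightmost. Each then has probability greater than $\epsilon$. Define
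\[
g_j(s)=\Phi(s)+\I\{s\in I_j\}+2\,\I\{s>0\}.
\]
The map $g_j$ is injective. It ranks $I_j$ above the rest of $(-\infty,0]$, and below $(0,\infty)$. Let $C^\mu$ be the copula of $(g_1(S_t),\dots,g_p(S_t))$.

For $\mu=0$, each coordinate lies in the lower half of its distribution exactly when $S_t\le0$. For $\mu=\delta$, the event $\{S_t\le0\}$ has probability $1/2+\epsilon$. The lower half of the $j$th coordinate is then this event with a part of $\{S_t\in I_j\}$ of probability $\epsilon$ removed. The removed parts are disjoint. Therefore
\[
C^0(\tfrac12,\dots,\tfrac12)=\tfrac12,\qquad
C^\delta(\tfrac12,\dots,\tfrac12)=\tfrac12-(p-1)\epsilon .
\]

We now smooth the example. Choose continuous functions $g_{j,\sigma}$ that converge to $g_j$ almost everywhere as $\sigma\downarrow0$, and put
\[
X_{t,1}=S_t,\qquad X_{t,j}=g_{j,\sigma}(S_t)+\sigma\eta_{t,j},\quad j\ge2 .
\]
This series is of the form \eqref{model}. As $\sigma\downarrow0$, the vector $\mathbf X_t$ converges almost surely to a vector with continuous marginals. The copula of the limit is $C^\mu$, because $g_1$ is strictly increasing. So the copulas converge, and for small $\sigma$ the two of them differ by at least $(p-1)\epsilon/2$ at the center of the cube.

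The joint and marginal densities of $\mathbf X_t$ are positive and continuous. By Scheff\'e's lemma, the conditional law of the other coordinates given $X_{t,j}=x$ is continuous in $x$ in total variation, and it has a continuous distribution function. This gives Condition \ref{cond:seg}.

The conditional law of the sample given $(S_t)$ does not depend on $\mu$. The Kullback--Leibler divergence between the two laws of the sample is thus $\frac12\delta^2\mathbf 1'\Gamma_1^{-1}\mathbf 1\le\frac12$, and their total variation distance is at most $1/2$. By the triangle inequality, the two risks of any estimator sum to at least $(p-1)\epsilon/4$. Finally, Lemma \ref{lem:spec}(b) gives $(p-1)\epsilon\ge c\min(1,p\,n^{d-1/2})$.
\end{proof}

\subsection{Very strong memory}

For $d>1/4$, Theorem \ref{thm:upper} shows that $D_n$ is uniformly consistent if $p(\log n)^4=o(n^{2-4d})$. This is almost the square of the effective sample size, but it falls short of $n$. We now describe an obstacle to closing the gap for all $d$.

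Let $r(m)$ be the least $r$ with the following property. There is a random union of $r$ rectangles $A\times B\subset\{-1,1\}^m\times\{-1,1\}^m$ that contains each pair with $\ip ab>0$ with probability at least $3/4$, and each other pair with probability at most $1/4$. Then $\log_2r(m)$ is the Arthur--Merlin communication complexity of the function $\I\{\ip ab>0\}$. To our knowledge, no superlogarithmic lower bound in this model is known for any explicit function; see \citet{Gavinsky} for this problem.

\begin{theorem}\label{thm:am}
Assume Condition \ref{cond} and \eqref{model}. There is $K_0=K_0(d,\kappa)$ such that, if $m\ge K_0n^{1-2d}$ and $p\ge m+r(m)$, then some copula satisfies $\E\|D_n-C\|_\infty\ge1/10$.

Consequently, fix $\gamma>0$ and suppose that, for FARIMA$(0,d,0)$ sequences with $d$ arbitrarily close to $1/2$, we have $\sup_C\E\|D_n-C\|_\infty\to0$ in dimension $p=\lfloor n^\gamma\rfloor$. Then $\log r(m)/\log m\to\infty$.
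\end{theorem}

\begin{proof}
For $j\le m$ put $N_j=\mathbf 1'\Gamma_j^{-1}(\eta_{t,j})_{t\le n}$. For every $t\le n$, its correlation with $\eta_{t,j}$ is
\[
\rho_j=(\mathbf 1'\Gamma_j^{-1}\mathbf 1)^{-1/2}\ge cn^{d-1/2}.
\]
Let $a_t=(\mathrm{sign}\,\eta_{t,j})_{j\le m}$ and $b=(\mathrm{sign}\,N_j)_{j\le m}$. For fixed $t$, the products $a_{t,j}b_j$ are independent, with means $\frac2\pi\arcsin\rho_j\ge\frac2\pi\rho_j$. If $K_0$ is large, Chebyshev's inequality gives $\mathbf P(\ip{a_t}b>0)\ge0.99$. For a uniform sign vector $a'$ independent of $b$, we have $\mathbf P(\ip{a'}b>0)\le1/2$.

Draw the random union $\mathcal A=\bigcup_iA_i\times B_i$ independently of these variables. Then
\[
\frac1n\sum_t\mathbf P((a_t,b)\in\mathcal A)-\mathbf P((a',b)\in\mathcal A)
\ge0.99\cdot\frac34-\frac58>\frac1{10}.
\]
Fix a realization of $\mathcal A$ for which this difference is at least $1/10$. Put
\[
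X_{t,m+i}=\I\{a_t\in A_i\}+\Phi(\eta_{t,m+i}),\qquad i\le r(m),
\]
and $X_{t,j}=\eta_{t,j}$ for all other $j$. This series is of the form \eqref{model}. Consider the random orthant that requires $x_{m+i}\le1$ for all $i$ with $b\in B_i$. It contains $\mathbf X_t$ exactly when $(a_t,b)\notin\mathcal A$. So its true measure exceeds its empirical measure by at least $1/10$ in mean. This proves the first claim.

For the second, take $n=\lfloor(m/K_0)^{1/(1-2d)}\rfloor$. The hypothesis and the first claim force $m+r(m)>\lfloor n^\gamma\rfloor$ for all large $m$. Hence
\[
\liminf_{m\to\infty}\frac{\log(m+r(m))}{\log m}\ge\frac{\gamma}{1-2d}.
\]
Now let $d\uparrow1/2$.
\end{proof}

\begin{remark}\label{rem:half}
Theorem \ref{thm:upper} does not extend to arbitrary classes of VC dimension $p$. Let $\mathbf X_t=\eta_t$ and $p=m\ge Kn^{1-2d}$, with $K$ large, and define $b$ as above. Then $\E[b_j\eta_{t,j}]=\sqrt{2/\pi}\,\rho_j$. By Chebyshev's inequality, the half-space $\{x:\ip xb>0\}$ has mean empirical measure at least $0.99$, while its true measure is $1/2$.
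\end{remark}

\section{Conclusion}

In fixed dimension, the limit theorems of \citet{Simayi} use the same normalization for known and unknown marginals. In growing dimension the two cases separate. Under Condition \ref{cond}, uniformly consistent estimation with unknown marginals is possible exactly when $p=o(n^{1/2-d})$. With known marginals and $d\le1/4$, the threshold is $n$ up to logarithms, and the i.i.d.\ rate is attained up to logarithms for $n^{4d}\le p\le n$.

Several questions remain. We have not determined the necessary logarithmic factors, the exact risk with known marginals for $p<n^{4d}$, or the thresholds of Corollary \ref{cor} for $d>1/4$. In particular, we do not claim that the exponent $1/4$ in \eqref{upL} is optimal. Theorem \ref{thm:am} shows that the consistency question for $D_n$, for $d$ near $1/2$, is tied to an open problem in communication complexity.

\end{document}
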